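\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{conjecture}{Conjecture}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rmA}{\mathbf{A}}
\newcommand{\rmG}{\mathbf{G}}
\newcommand{\rmH}{\mathbf{H}}
\newcommand{\rmI}{\mathbf{I}}
\newcommand{\rmM}{\mathbf{M}}
\newcommand{\rmP}{\mathbf{P}}
\newcommand{\rmW}{\mathbf{W}}
\newcommand{\rmX}{\mathbf{X}}
\newcommand{\tH}{\widetilde{\mathbf{H}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\supp}{supp}

\title{The Relaxed Optimal Brain Surgeon:\\
Sparse Recovery at the Square Root of the Condition Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
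Pruning methods in the Optimal Brain Surgeon (OBS) family rest on the belief that the Hessian helps to find sparse solutions. We determine how much it helps in sparse linear regression. For a $k$-sparse signal in dimension $d$ and a Hessian with condition number $\kappa$, known polynomial-time guarantees ask for order $k\kappa\log d$ samples, even when the Hessian is given. We present an iterative OBS method that needs only $O(k\sqrt{\kappa}\log d)$ samples. It converges from every sparse starting point, for every support and every choice of coefficients, and its Hessian can be estimated from unlabeled data. We then show that the square root is optimal. Under the conjectured hardness of negative-spike sparse PCA, no polynomial-time algorithm succeeds with $k\kappa^{1/2-\epsilon}$ samples, even if it knows the Hessian and may return a dense vector. The same conjecture is known to rule out $k\kappa^{1-\epsilon}$ samples when the Hessian is withheld. Under this conjecture, second-order information therefore lowers the exponent of the condition number from $1$ to exactly $1/2$.
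\end{abstract}

\section{Introduction}

Sparsity reduces both the cost of running a model and the amount of data needed to fit it. In either use, correlated features are the main obstacle. They make the loss ill-conditioned, so the importance of a weight cannot be read from its magnitude or its gradient.

In model compression, the standard response is to use curvature. Optimal Brain Damage (OBD)~\cite{obd}, Optimal Brain Surgeon (OBS)~\cite{obs} and successors such as SparseGPT~\cite{sparsegpt} rank weights using the Hessian. For a squared loss this Hessian is the second-moment matrix of the inputs, so it can be computed without labels. Wu et al.~\cite{wu} asked whether such information also improves sparse recovery algorithms. They introduced the Iterative Optimal Brain Surgeon (I-OBS) and proved local quadratic convergence. Their analysis assumes a strongly convex objective, which for least squares requires at least as many samples as parameters.

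With fewer samples than parameters, sparse recovery meets a well-known barrier. Exhaustive search learns a $k$-sparse linear model in dimension $d$ from $O(k\log d)$ samples, whatever the correlations. Polynomial-time methods pay an additional factor of the condition number $\kappa$~\cite{brt,rwy}. Giving the algorithm the Hessian removes this factor for several structured families of designs~\cite{kkmr21,kkmr23}. For general designs and supports, to our knowledge, the dependence on $\kappa$ has remained linear.

This raises the question of whether second-order information can break the barrier in general, and by how much. We answer both parts.

{\bf Contributions.} We introduce the Relaxed Optimal Brain Surgeon (R-OBS). It alternates a pruned Newton step with a refit in which the pruned weights are penalized instead of being fixed at zero. Our results are as follows; see also Table~\ref{tab:main}.
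\begin{itemize}
\item R-OBS converges globally from $O(k\sqrt\kappa\log d)$ samples (Theorem~\ref{thm:main}). Without noise it recovers the signal exactly. With $n$ samples and noise variance $\sigma^2$, its prediction error is $O(\sigma^2k\sqrt\kappa\log(d)/n)$, which is a factor $\sqrt\kappa$ below the standard bound for the Lasso.

\item A variant that prunes by OBS saliency replaces $k\sqrt\kappa$ by $\sum_{i\in S}\sqrt{\rmH_{ii}(\rmH^{-1})_{ii}}$, at the cost of a logarithmic factor (Theorem~\ref{thm:sal}). Here $\rmH$ is the Hessian and $S$ is the true support. This sum is at most $k\sqrt\kappa$, and it can be $O(k)$ for arbitrarily large $\kappa$.

\item The exponent $1/2$ cannot be improved in polynomial time (Theorem~\ref{thm:lower}), assuming the sparse PCA conjecture that underlies the known lower bound without the Hessian~\cite{bdt}. This holds for each scaling $\kappa=k^a$ with $0<a\le2$.
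\end{itemize}

\begin{table}[h]
\centering
\caption{\label{tab:main}Samples needed for prediction error $\sigma^2/100$. The last column assumes Conjecture~\ref{conj}.}
\begin{tabular}{lll}
\toprule
Setting & Sufficient & Not sufficient\\
\midrule
Exhaustive search & $O(k\log d)$ & \\
Polynomial time, Hessian withheld & $O(k\kappa\log d)$ \cite{brt,rwy} & $k\kappa^{1-\epsilon}$ \cite{bdt,kkmr24}\\
Polynomial time, Hessian given & $O(k\sqrt\kappa\log d)$ (Theorem~\ref{thm:main}) & $k\kappa^{1/2-\epsilon}$ (Theorem~\ref{thm:lower})\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

{\bf Sparse recovery with correlated features.} The Lasso attains prediction error $O(\sigma^2k\kappa\log(d)/n)$ once $n\gtrsim k\kappa\log d$~\cite{brt,rwy}. Kueng and Gross~\cite{kg} also obtain a linear dependence on the condition number for anisotropic compressed sensing. The closest work in aim is that of Kelner, Koehler, Meka and Rohatgi, who give the covariance to the algorithm. They handle precision matrices of small treewidth~\cite{kkmr21} and spectra with few outliers~\cite{kkmr23}. The latter bound is linear in the condition number of the remaining eigenvalues. Chandrasekaran, Meka and Stavropoulos~\cite{cms} almost remove the dependence on conditioning when the support is uniformly random. We assume no such structure on the design and no randomness in the signal.

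{\bf Computational barriers.} Zhang, Wainwright and Jordan~\cite{zwj} and Gupte, Vafa and Vaikuntanathan~\cite{gvv} prove hardness for algorithms that must return a sparse vector. For sparse optimization, Axiotis and Sviridenko~\cite{as} achieve output sparsity $O(k\kappa)$, with $\kappa$ a restricted condition number. Lin, Mirrokni and Woodruff~\cite{lmw} show that this exponent is optimal under the Small-Set Expansion Hypothesis. For unrestricted outputs, Buhai, Ding and Tiegel~\cite{bdt} and Kelner et al.~\cite{kkmr24} derive a sample lower bound of nearly $k^2$ from negative-spike sparse PCA. In their instances the covariance reveals the support, so these bounds do not apply when the Hessian is given.

{\bf Further comparison.} Each step of R-OBS has a history. The pruned Newton step is the Top$k$-I-OBS update of~\cite{wu}, taken here with the population Hessian. A Newton step from a Lasso solution is the debiased Lasso~\cite{zz,vdg}. Its versions with known covariance, sample splitting and a final thresholding are studied in~\cite{jm,cg}, with the eigenvalues of the covariance treated as constants. Our refit is the square-root Lasso~\cite{bcw} with some coordinates left unpenalized, as in modified compressed sensing~\cite{vl}, iterative support detection~\cite{wy} and multi-stage convex relaxation~\cite{tz}. Our contribution is to show that the two steps compose into a contraction at a sample size well below the known guarantee for either one, and that this sample size is optimal.

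\section{Derivation and convergence of R-OBS}

We first fix the setting, then analyze the two steps separately, and finally combine them.

\subsection{Notation}
For $Q\subseteq[d]$, the vector $\theta_Q$ agrees with $\theta$ on $Q$ and vanishes on the complement $Q^c$. The operator $T_k$ keeps $k$ entries of largest magnitude and zeroes the others. For a positive definite $\rmM$ we write $\|v\|_{\rmM}^2=v^\top\rmM v$. For vectors indexed by $n$ samples we write $\langle a,b\rangle_n=\langle a,b\rangle/n$ and $\|a\|_n=\|a\|_2/\sqrt n$. Running times count arithmetic operations and Gaussian draws.

\subsection{Problem Setup and Assumptions}
We observe independent copies of a pair $(x,y)\in\R^d\times\R$ with
\begin{equation}\label{eq:model}
y=\langle x,\theta^*\rangle+\xi,\qquad \|\theta^*\|_0\le k .
\end{equation}
The loss $f(\theta)=\frac12\E(y-\langle x,\theta\rangle)^2$ has Hessian $\rmH=\E xx^\top$. We call $\|\theta-\theta^*\|_{\rmH}^2$ the prediction error of $\theta$.

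\begin{assumption}[Sub-Gaussian data]\label{asm:data}
We have $x=\rmH^{1/2}g$ and $\xi=\sigma g_0$, where $\sigma\ge0$ and $(g,g_0)\in\R^{d+1}$ has identity second-moment matrix and sub-Gaussian norm at most $K$.
\end{assumption}

The noise must be uncorrelated with $x$, but it need not be independent of $x$. Throughout, $C,C_0,C_1,\dots$ denote constants that depend only on $K$, and $C$ may change from line to line.

\begin{assumption}[Conditioning]\label{asm:cond}
$\rmH_{ii}\le1$ for all $i$, and $\rmH\succeq\kappa^{-1}\rmI$.
\end{assumption}

This forces $\kappa\ge1$. Any Hessian with $\lambda_{\max}/\lambda_{\min}\le\kappa$ satisfies the assumption after $x$ is multiplied by a scalar.

\begin{assumption}[Second-order information]\label{asm:hess}
The algorithm is given a positive definite matrix $\tH$ with $\|\rmH^{1/2}\tH^{-1}\rmH^{1/2}-\rmI\|_2\le\rho\le1$.
\end{assumption}

The main case is $\tH=\rmH$, where $\rho=0$. A \emph{batch} consists of $n$ samples, written $(\rmX,y)$ with $\rmX\in\R^{n\times d}$ and $y\in\R^n$.

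\subsection{The Newton Step: From Prediction Error to Parameter Error}
Given $\theta$ and a batch, the Newton step is
\begin{equation}\label{eq:newton}
\theta^+=\theta+\tfrac1n\tH^{-1}\rmX^\top(y-\rmX\theta).
\end{equation}
When $n\ll d$, this vector can be far from $\theta^*$. It is nevertheless accurate in each fixed direction.

\begin{lemma}\label{lem:newton}
Let Assumptions~\ref{asm:data} and~\ref{asm:hess} hold. Fix $\theta,v\in\R^d$ and $1\le u\le n$, and put $s^2=\sigma^2+\|\theta-\theta^*\|_{\rmH}^2$. With probability at least $1-2e^{-u}$,
\[
|\langle v,\theta^+-\theta^*\rangle|\le\big(C_1\sqrt{u/n}+\rho\big)\,s\,\|v\|_{\rmH^{-1}} .
\]
\end{lemma}

To read the lemma, ignore constants, set $\sigma=\rho=0$, and let $\eta\approx\sqrt{k\log(d)/n}$. A union bound over sparse directions gives
\begin{equation}\label{eq:half1}
\|T_k(\theta^+)-\theta^*\|_2\lesssim\sqrt\kappa\,\eta\,\|\theta-\theta^*\|_{\rmH}.
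\end{equation}
For a sparse iterate, $\|\theta-\theta^*\|_{\rmH}$ can be as large as $\|\theta-\theta^*\|_2$. Iterating~\eqref{eq:half1} alone therefore needs $\sqrt\kappa\,\eta\lesssim1$, which is again $n\gtrsim k\kappa\log d$. To do better, we should take the Newton step from a point that predicts well, whether or not that point is sparse.

\subsection{R-OBS: Relaxing the Mask}
Fix a failure probability $\delta\in(0,1)$ and a number $\ell\ge\log(ed/\delta)$. Put
\[
\lambda=C_0\sqrt{\ell/n},\qquad \eta=\lambda\sqrt k,
\]
where $C_0$ is specified in Appendix~\ref{app:proofs}. Given a mask $Q$ and a batch, define the \emph{relaxed fit}
\begin{equation}\label{eq:fit}
\bar\theta(Q)\in\argmin_{\theta\in\R^d}\ \|y-\rmX\theta\|_n+\lambda\|\theta_{Q^c}\|_1 .
\end{equation}
Ties are broken by a fixed rule. The prediction error of this fit is controlled by the mass that the mask misses, with no dependence on $\kappa$.

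\begin{lemma}\label{lem:fit}
Let Assumption~\ref{asm:data} hold, let $\rmH_{ii}\le1$ for all $i$, and let $\eta\le1/4$. With probability at least $1-\delta/2$, every mask with $|Q|\le k$ satisfies
\[
\|\bar\theta(Q)-\theta^*\|_{\rmH}^2\le C\big(\lambda^2M^2+\sigma\lambda M+\sigma^2\eta^2\big),\qquad M=\|\theta^*_{Q^c}\|_1 .
\]
In particular, $\|\bar\theta(Q)-\theta^*\|_{\rmH}\le C(\lambda M+\sigma)$.
\end{lemma}

If $Q=\supp(\theta)$, then $M\le\sqrt k\,\|\theta-\theta^*\|_2$. Without noise, the lemma thus gives
\begin{equation}\label{eq:half2}
\|\bar\theta(Q)-\theta^*\|_{\rmH}\lesssim\eta\,\|\theta-\theta^*\|_2 .
\end{equation}
The bounds~\eqref{eq:half1} and~\eqref{eq:half2} pass between the same two norms in opposite directions. Each gains a factor $\eta$, and only one pays $\sqrt\kappa$. Their composition contracts as soon as $\sqrt\kappa\,\eta^2\lesssim1$. This leads to Algorithm~\ref{alg}.

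\begin{algorithm}[h]
\caption{Relaxed Optimal Brain Surgeon (R-OBS)}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\tH$, penalty $\lambda$, sparsity $k$, a $k$-sparse $\theta_0$, independent batches $(\rmX,y)$ and $(\rmX',y')$
\FOR{$t=0,1,\dots,T-1$}
\STATE Compute the relaxed fit $\bar\theta_t=\bar\theta(\supp\theta_t)$ on $(\rmX,y)$
\STATE {\it Option 2 only:} replace $(\rmX',y')$ by a fresh batch and set $r_t=\|y'-\rmX'\bar\theta_t\|_n$
\STATE Take the Newton step $\theta_t^+=\bar\theta_t+\frac1n\tH^{-1}\rmX'^\top(y'-\rmX'\bar\theta_t)$
\STATE {\it Option 1 (magnitude):} $\theta_{t+1}=T_k(\theta_t^+)$
\STATE {\it Option 2 (saliency):} $\theta_{t+1}=(\theta_t^+)_{Q}$, where $Q=\{i:\theta_t^+[i]^2/(\tH^{-1})_{ii}>\lambda^2r_t^2\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each iteration solves one second-order cone program and one linear system. The updates use neither $\sigma$ nor the size of $\theta^*$. We state the results for exact minimizers in~\eqref{eq:fit}. A deterministic solver with objective error $\varepsilon$ only replaces $\lambda M$ by $\lambda M+\varepsilon$ in Lemma~\ref{lem:fit}, with the same proof.

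\paragraph{Connection to I-OBS.} If the relaxed fit is skipped, so that $\bar\theta_t=\theta_t$, Option 1 becomes the Top$k$-I-OBS iteration of~\cite{wu} with a sampled gradient. Sending the penalty in~\eqref{eq:fit} to infinity gives the usual OBS refit on a fixed mask.

\subsection{Global convergence of R-OBS}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{asm:data}--\ref{asm:hess} hold, and let $\ell=\log(ed/\delta)$. There are constants $C_*,C$ such that the following holds whenever
\[
n\ge C_*\,k\sqrt\kappa\,\ell\qquad\text{and}\qquad\rho\le\sqrt{k\ell/n}.
\]
With probability at least $1-\delta$ over its $2n$ samples, R-OBS with Option 1 satisfies, for every $k$-sparse $\theta_0$ and every $t\ge0$,
\begin{equation}\label{eq:rate}
\|\theta_{t+1}-\theta^*\|_2\le\tfrac12\|\theta_t-\theta^*\|_2+C\sigma\sqrt{\frac{\kappa k\ell}{n}} .
\end{equation}
On the same event:
\begin{enumerate}
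\item If $\sigma=0$, then $\bar\theta_t=\theta^*$ once $2^{-t}\|\theta_0-\theta^*\|_2<\min_{i\in\supp\theta^*}|\theta^*[i]|$.
\item If $\sigma>0$, then $\|\bar\theta_t-\theta^*\|_{\rmH}^2\le C\sigma^2k\sqrt\kappa\,\ell/n$ once $2^{-t}\|\theta_0-\theta^*\|_2\le\sigma/\sqrt n$.
\end{enumerate}
\end{theorem}

The complete proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
We compose the noisy versions of~\eqref{eq:half1} and~\eqref{eq:half2}. The difficulty is that Lemma~\ref{lem:newton} needs a point independent of the second batch, while Option 1 reuses that batch in every iteration. However, the only state passed between iterations is the mask. Given the first batch, there are at most $(d+1)^k$ possible relaxed fits. A union bound over all of them costs the same, up to a constant, as the union bound over sparse directions that~\eqref{eq:half1} already needs.
\end{proof}

{\bf Discussion and Implications.} The sample size depends neither on the target accuracy nor on the dynamic range of $\theta^*$. R-OBS produces two estimates: the sparse iterate $\theta_t$ for the parameters, and the relaxed fit $\bar\theta_t$ for prediction.

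The Hessian need not be known in advance. By standard covariance estimation~\cite{ver}, the empirical second-moment matrix of $C(d+\ell)/\rho^2$ unlabeled inputs satisfies Assumption~\ref{asm:hess} with probability at least $1-\delta$. For constant $\delta$, it is therefore enough to have $O(k\sqrt\kappa\log d)$ labeled and $O(d\sqrt\kappa)$ unlabeled samples.

\subsection{An Adaptive Variant: Pruning by Saliency}
Option 2 prunes by the classical OBS saliency and does not use $k$. Its guarantee depends on the Hessian only through the features in the true support.

\begin{theorem}\label{thm:sal}
Let Assumption~\ref{asm:data} hold, let $\tH=\rmH\succ0$ with $\rmH_{ii}\le1$ for all $i$, and let $S=\supp(\theta^*)\neq\emptyset$. Put
\[
k_{\rmH}=\sum_{i\in S}\sqrt{(\rmH^{-1})_{ii}},\qquad \ell=\log(edT/\delta).
\]
There are constants $C_*,C$ such that the following holds whenever $n\ge C_*k_{\rmH}\ell$. With probability at least $1-\delta$ over its $(T+1)n$ samples, R-OBS with Option 2 and $\theta_0=0$ satisfies, for every $t<T$,
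\[
\supp(\theta_{t+1})\subseteq S,\qquad
\|\theta_{t+1}-\theta^*\|_1\le\tfrac12\|\theta_t-\theta^*\|_1+C\sigma k_{\rmH}\sqrt{\ell/n}.
\]
Moreover, $\|\bar\theta_t-\theta^*\|_{\rmH}^2\le C\sigma^2k_{\rmH}\ell/n$ for every $t<T$ with $2^{-t}\|\theta^*\|_1\le\sigma/\sqrt n$.
\end{theorem}

The proof is in Appendix~\ref{app:sal}. After rescaling an arbitrary Hessian to unit diagonal, $k_{\rmH}$ equals $\sum_{i\in S}\sqrt{\rmH_{ii}(\rmH^{-1})_{ii}}$ in the original coordinates. The product $\rmH_{ii}(\rmH^{-1})_{ii}$ is the variance inflation factor of feature $i$. It is also the ratio of the OBD saliency of weight $i$ to its OBS saliency.

\section{Optimality of the Square Root}\label{sec:lower}

The lower bound is a reduction from \emph{negative-spike sparse PCA}. This problem has a dimension $p$, a sparsity $q\le p$ and a spike strength $\vartheta\in(0,1)$. We receive independent samples in $\R^{1+p}$ and must distinguish two cases. In the \emph{null} case they are drawn from $\cN(0,\rmI)$. In the \emph{planted} case, a vector $v$ is drawn once, uniformly among the vectors in $\{0,\pm1\}^p$ with exactly $q$ nonzero entries, and the samples are drawn from
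\[
\cN\Big(0,\ \rmI-\frac{\vartheta}{q+1}\begin{pmatrix}-1\\v\end{pmatrix}\begin{pmatrix}-1\\v\end{pmatrix}^{\!\top}\Big).
\]

\begin{conjecture}[Buhai, Ding and Tiegel~\cite{bdt}]\label{conj}
Fix $0<\beta\le0.1$. For any $\vartheta\in(0,1)$, no algorithm running in time $\mathrm{poly}(p)$ distinguishes the two cases with probability $1-o(1)$ from $o(\min\{p,q^{2-\beta}\})$ samples, as $q\to\infty$.
\end{conjecture}

The version in~\cite{bdt} asserts a stronger bound on the running time, and that paper supports it with low-degree and statistical query lower bounds. We use the conjecture only for $\vartheta=1-q^{-3}$.

\begin{theorem}\label{thm:lower}
Assume Conjecture~\ref{conj}. Fix $a\in(0,2]$ and $\epsilon\in(0,1/2)$, and put $\kappa=k^a$ and $n=\lceil k\kappa^{1/2-\epsilon}\rceil$. No randomized polynomial-time algorithm has the following property for all large $k$.

Let $d\le k^2$ and $\sigma>0$, let $\rmH\succ0$ satisfy $\lambda_{\max}(\rmH)/\lambda_{\min}(\rmH)\le\kappa$, and let $\theta^*$ be $k$-sparse with $\|\theta^*\|_{\rmH}^2\le2\sigma^2$. Given $k$, $\sigma$, $\rmH$ and $n$ samples from~\eqref{eq:model} with independent $x\sim\cN(0,\rmH)$ and $\xi\sim\cN(0,\sigma^2)$, the algorithm returns, with probability at least $2/3$, a vector $\hat\theta\in\R^d$ with $\|\hat\theta-\theta^*\|_{\rmH}^2\le\sigma^2/100$.
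\end{theorem}

By Theorem~\ref{thm:main}, R-OBS solves this task with $O(k\sqrt\kappa\log d)$ samples. The complete proof is in Appendix~\ref{app:lower}.

\begin{proof}[Proof sketch]
We must publish a Hessian that does not reveal $v$. Stack $N$ sparse PCA samples, with $N$ slightly below $q^2$, into a matrix $(z,\rmA)$ whose first column is $z$. We publish
\[
\rmH=\tfrac1N\rmA^\top\rmA+q^{-2}\rmI,
\]
which has condition number about $q^2$, and we simulate a regression problem with signal $v$.

The label has one part for each term of $\rmH$. The first part depends on $v$ only through $\rmA v$, which is very close to the known vector $z$. The second part depends on $v$ itself. Dropping it would be visible in total variation unless the ridge term were much smaller, which would spoil the exponent. Instead, we use $N$ further samples to form a weak Gaussian observation of $v$, and we convert that observation into the second part of the labels.

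In the planted case a successful learner reconstructs $z$. In the null case $z$ is an independent Gaussian vector in $\R^N$, and $o(N)$ noisy labels cannot determine it. This gives a bound of about $q^2\approx q\sqrt\kappa$ samples for sparsity $q$. Hiding the instance among $k/q$ independent blocks gives about $kq\approx k\sqrt\kappa$.
\end{proof}

{\bf Discussion and Implications.} For comparison, we recall the instance of~\cite{bdt}. Take $\vartheta=(q+1)/(q+2)$ and regress the first coordinate on the others. Then $\theta^*=v/2$, $\sigma^2=1/2$ and $\kappa=(q+2)/2$. Any accurate predictor detects the spike, so a learner without the Hessian needs about $q^2\approx q\kappa$ samples. Thus one conjecture fixes the optimal exponent in both polynomial-time rows of Table~\ref{tab:main}.

\section{Limitations and Future Work}

Theorems~\ref{thm:main} and~\ref{thm:sal} are unconditional, while Theorem~\ref{thm:lower} depends on Conjecture~\ref{conj}. It would be valuable to derive the lower bound from planted clique or from a lattice problem. The lower bound also concerns noisy labels and $\kappa\le k^2$. It rules out a smaller exponent of $\kappa$ for bounds linear in $k$, but it leaves open bounds such as $k^{10}\kappa^{1/3}$.

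Our analysis uses the fact that the loss is quadratic, so that the Newton step with the exact Hessian is unbiased from every point. Extending the square root to general convex losses is open. We have not optimized the constants or run experiments, and we make no claim about the practical pruning of neural networks.

\appendix

\section{Deferred Proofs}\label{app:proofs}

We take $C_0=\max\{1,4C_1,20C_2\}$, where $C_1$ comes from Lemma~\ref{lem:newton} and $C_2$ from~\eqref{eq:dev}. Neither $C_1$ nor $C_2$ depends on $C_0$.

\subsection{Proof of Lemma~\ref{lem:newton}}
Let $\Delta=\theta-\theta^*$, $w=\rmH^{-1/2}v$ and $\rmM=\rmH^{1/2}\tH^{-1}\rmH^{1/2}$. For sample $j$, put
\[
a_j=\langle v,\tH^{-1}x_j\rangle=\langle\rmM w,g_j\rangle,\qquad
b_j=y_j-\langle x_j,\theta\rangle=\sigma g_{0,j}-\langle\rmH^{1/2}\Delta,g_j\rangle .
\]
Their sub-Gaussian norms are at most $2K\|w\|_2$ and $Ks$, and $\E a_jb_j=-\langle\rmM w,\rmH^{1/2}\Delta\rangle$. By~\eqref{eq:newton},
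\[
\langle v,\theta^+-\theta^*\rangle=\langle(\rmI-\rmM)w,\rmH^{1/2}\Delta\rangle+\frac1n\sum_{j=1}^n(a_jb_j-\E a_jb_j).
\]
The first term is at most $\rho s\|w\|_2$ in absolute value. Lemma~\ref{lem:bern} bounds the second by $C_1s\|w\|_2\sqrt{u/n}$ with the stated probability. Finally, $\|w\|_2=\|v\|_{\rmH^{-1}}$. \qed

\subsection{Proof of Lemma~\ref{lem:fit}}
We work on the event of Lemma~\ref{lem:design}, and write $\xi\in\R^n$ for the noise vector. Fix $Q$ and put
\[
\Delta=\bar\theta(Q)-\theta^*,\quad E=\|\Delta\|_{\rmH},\quad D=\|\Delta_{Q^c}\|_1,\quad r=\|\xi-\rmX\Delta\|_n,\quad r_*=\|\xi\|_n .
\]
Comparing with $\theta^*$ in~\eqref{eq:fit} gives $r+\lambda\|\bar\theta(Q)_{Q^c}\|_1\le r_*+\lambda M$. Since $D\le\|\bar\theta(Q)_{Q^c}\|_1+M$, we obtain
\begin{equation}\label{eq:basic}
r\le r_*+\lambda M,\qquad r+\lambda D\le r_*+2\lambda M .
\end{equation}
By Cauchy--Schwarz, $rr_*\ge r_*^2-\langle\rmX\Delta,\xi\rangle_n$. Lemma~\ref{lem:design}(iii) then gives $r\ge r_*-\frac12(\eta E+\lambda D)$, which also holds trivially when $r_*=0$. Together with the second inequality in~\eqref{eq:basic}, this yields
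\begin{equation}\label{eq:cone}
\lambda D\le4\lambda M+\eta E .
\end{equation}
Next, the first inequality in~\eqref{eq:basic}, Lemma~\ref{lem:design}(iii) and~\eqref{eq:cone} give
\[
\|\rmX\Delta\|_n^2=r^2-r_*^2+2\langle\rmX\Delta,\xi\rangle_n\le\lambda^2M^2+6r_*\lambda M+2r_*\eta E .
\]
Lemma~\ref{lem:design}(ii), \eqref{eq:cone} and $\eta\le1/4$ give $E/4\le\|\rmX\Delta\|_n+4\lambda M$. Hence
\[
E^2\le32\|\rmX\Delta\|_n^2+512\lambda^2M^2\le544\lambda^2M^2+192r_*\lambda M+64r_*\eta E .
\]
The claim follows from $64r_*\eta E\le\frac12E^2+2048r_*^2\eta^2$ and $r_*\le2\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The condition on $n$ says that $\sqrt\kappa\,\eta^2\le C_0^2/C_*$. The constants $C$ below do not depend on $C_*$, which we choose last. In particular, we may assume $\eta\le1/4$ and $9k\ell\le n$. Note also that $\rho\le\sqrt{k\ell/n}\le\eta$.

Condition on a first batch for which the conclusion of Lemma~\ref{lem:fit} holds. The vectors $\bar\theta(Q)$ with $|Q|\le k$ are now fixed, and there are at most $(d+1)^k\le e^{k\ell}$ of them. Let $\theta^+(Q)$ be the Newton step from $\bar\theta(Q)$ on the second batch.

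For each nonempty $J\subseteq[d]$ with $|J|\le2k$, take a $\frac12$-net $V_J$ of the unit sphere of $\R^J$ with $|V_J|\le5^{2k}$. Every vector $w$ satisfies $\|w_J\|_2\le2\max_{v\in V_J}\langle v,w\rangle$. The number of triples $(Q,J,v)$ is at most $e^{k\ell}e^{2k\ell}5^{2k}\le e^{7k\ell}$. Apply Lemma~\ref{lem:newton} to each triple with $u=9k\ell$, and use $\|v\|_{\rmH^{-1}}\le\sqrt\kappa$. Outside an event of probability $2e^{-2k\ell}\le\delta/2$, all $Q$ and $J$ satisfy
\begin{equation}\label{eq:uniform}
\|(\theta^+(Q)-\theta^*)_J\|_2\le C\sqrt\kappa\,\eta\,\big(\sigma+\|\bar\theta(Q)-\theta^*\|_{\rmH}\big).
\end{equation}
The rest of the argument is deterministic.

Let $e_t=\|\theta_t-\theta^*\|_2$, $Q_t=\supp(\theta_t)$ and $M_t=\|\theta^*_{Q_t^c}\|_1$. Outside $Q_t$, the vector $\theta^*-\theta_t$ agrees with $\theta^*$ and has at most $k$ nonzero entries. So $\lambda M_t\le\eta e_t$, and Lemma~\ref{lem:fit} gives
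\begin{equation}\label{eq:pred}
\|\bar\theta_t-\theta^*\|_{\rmH}^2\le C(\eta^2e_t^2+\sigma\eta e_t+\sigma^2\eta^2).
\end{equation}
Let $J=\supp(\theta_{t+1})\cup\supp(\theta^*)$. The vector $\theta_{t+1}$ is a closest $k$-sparse vector to $(\theta_t^+)_J$, so it is at least as close as $\theta^*$. The triangle inequality gives $e_{t+1}\le2\|(\theta_t^+-\theta^*)_J\|_2$. By~\eqref{eq:uniform} and~\eqref{eq:pred},
\[
e_{t+1}\le C\sqrt\kappa\,\eta^2e_t+C\sqrt\kappa\,\eta\,\sigma .
\]
For large $C_*$ the coefficient of $e_t$ is at most $1/2$, which proves~\eqref{eq:rate}. Iterating gives $e_t\le2^{-t}e_0+C\sqrt\kappa\,\eta\sigma$.

Suppose $\sigma=0$. Once $e_t$ is smaller than every nonzero $|\theta^*[i]|$, the mask $Q_t$ contains $\supp(\theta^*)$. Then $M_t=0$, and Lemma~\ref{lem:fit} gives $\bar\theta_t=\theta^*$.

Suppose $\sigma>0$ and $2^{-t}e_0\le\sigma/\sqrt n$. Then $e_t\le C\sqrt\kappa\,\eta\sigma$. By~\eqref{eq:pred}, the prediction error is at most
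\[
C\sigma^2\eta^2(\kappa\eta^2+\sqrt\kappa+1)\le C\sigma^2\sqrt\kappa\,\eta^2 ,
\]
where we used $\sqrt\kappa\,\eta^2\le1$. \qed

\subsection{Proof of Theorem~\ref{thm:sal}}\label{app:sal}
Since Option 2 does not use $k$, we may take $k=|S|$. Put $\omega_i=\sqrt{(\rmH^{-1})_{ii}}$. We have $\omega_i^2\ge1/\rmH_{ii}\ge1$, so $k\le k_{\rmH}$ and
\[
\eta^2\le\lambda^2k_{\rmH}\le C_0^2/C_* .
\]
For large $C_*$, the conclusion of Lemma~\ref{lem:fit} therefore holds with probability at least $1-\delta/2$.

The batch drawn in round $t$ is independent of $\bar\theta_t$. Let $s_t^2=\sigma^2+\|\bar\theta_t-\theta^*\|_{\rmH}^2$, which is the conditional mean of $r_t^2$. Apply Lemma~\ref{lem:bern} to $r_t^2$ and Lemma~\ref{lem:newton} to each standard basis vector, all with $u=3\ell$. The total failure probability is at most $2T(d+1)e^{-3\ell}\le\delta/2$. Outside this event, and for large $C_*$, all $t<T$ and $i\in[d]$ satisfy
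\[
\tfrac12s_t\le r_t\le2s_t,\qquad
|\theta_t^+[i]-\theta^*[i]|\le C_1\sqrt{3\ell/n}\;s_t\omega_i\le\lambda r_t\omega_i .
\]
The last step uses $C_0\ge4C_1$.

Coordinate $i$ is kept exactly when $|\theta_t^+[i]|>\lambda r_t\omega_i$. So no coordinate outside $S$ is kept, and every mask has at most $k$ elements. A coordinate in $S$ has error at most $2\lambda r_t\omega_i$, whether or not it is kept. Put $e_t=\|\theta_t-\theta^*\|_1$, which bounds the mass missed by $\supp(\theta_t)$. Lemma~\ref{lem:fit} gives $s_t\le C(\lambda e_t+\sigma)$, and hence
\[
e_{t+1}\le2\lambda k_{\rmH}r_t\le C\lambda^2k_{\rmH}e_t+C\lambda k_{\rmH}\sigma .
\]
For large $C_*$ this is the claimed recursion. If $2^{-t}\|\theta^*\|_1\le\sigma/\sqrt n$, it gives $e_t\le C\lambda k_{\rmH}\sigma$. Lemma~\ref{lem:fit} then bounds the prediction error by $C\sigma^2(\lambda^4k_{\rmH}^2+\lambda^2k_{\rmH}+\eta^2)\le C\sigma^2\lambda^2k_{\rmH}$. \qed

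\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Suppose that such a learner exists. We stop it at its polynomial time bound on all inputs, returning $0$ if it has not finished. Let $\beta=\min\{0.1,\epsilon/2\}$. For $q\to\infty$, set
\[
p=\lceil q^{2-\beta}\rceil,\quad N=\lceil q^{2-2\beta}\rceil,\quad\vartheta=1-q^{-3},\quad
k=\lceil q^{(2+2\beta)/a}\rceil,\quad B=\lfloor k/q\rfloor,\quad\sigma^2=B,
\]
and let $\kappa$ and $n$ be as in the theorem. Then $k\ge q$ and $q^{2+2\beta}\le\kappa\le4q^{2+2\beta}$. The dimension will be $d=Bp\le k^2$. All parameters are polynomial in $q$, and
\begin{equation}\label{eq:m}
m:=n/\sigma^2=O(q\kappa^{1/2-\epsilon})=O(q^{2+\beta-2\epsilon})=O(q^{2-3\beta})=o(N).
\end{equation}
We also put $\gamma=\vartheta/(q+1-\vartheta)$. Note that $\gamma q<1$ and $\gamma q\to1$.

\paragraph{The test.} We first build a test that uses $2N$ sparse PCA samples. Stack them into two matrices $(z,\rmA)$ and $(z',\rmA')$, with $z,z'\in\R^N$ and $\rmA,\rmA'\in\R^{N\times p}$. All random choices below are independent.
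\begin{enumerate}
\item Choose $b_*\in[B]$ uniformly and set $\rmA_{b_*}=\rmA$. For each $b\ne b_*$, generate a planted instance with a fresh spike $v_b$ and $N$ samples, and let $\rmA_b$ consist of its last $p$ columns. Let $\rmH$ be block diagonal with blocks $\rmH_b=\rmA_b^\top\rmA_b/N+q^{-2}\rmI$.

\item Draw $u\sim\cN(0,\sigma^2\rmI_n)$, $\zeta\sim\cN(0,\rmI_p)$ and a standard Gaussian matrix $\rmW\in\R^{n\times p}$. With $\hat u=u/\|u\|_2$, put
\[
\tau=\min\Big\{1,\frac{\|u\|_2}{\sigma^2\gamma q\|z'\|_2}\Big\},\quad
h=\tau\frac{\rmA'^\top z'}{\|z'\|_2}+\sqrt{1-\tau^2}\,\zeta,\quad
\rmG'=\hat uh^\top+(\rmI-\hat u\hat u^\top)\rmW .
\]

\item Draw a standard Gaussian matrix $\rmG\in\R^{n\times N}$. For $b\ne b_*$, draw $\rmX_b\in\R^{n\times p}$ with independent $\cN(0,\rmH_b)$ rows. Put
\[
\rmX_{b_*}=\frac{\rmG\rmA}{\sqrt N}+\frac{\rmG'}q,\qquad
\rmX=(\rmX_1,\dots,\rmX_B),\qquad
y=\frac{\rmG z}{\sqrt N}+u+\sum_{b\ne b_*}\rmX_bv_b .
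\]

\item Run the learner on $(k,\sigma,\rmH,\rmX,y)$ and obtain $\hat\theta=(\hat\theta_1,\dots,\hat\theta_B)$. Accept if $\|\rmA\hat\theta_{b_*}-z\|_2^2\le N/2$.
\end{enumerate}

\paragraph{The null case.} Given $(u,z')$, the vector $h$ is standard Gaussian. Hence $\rmG'$ is a standard Gaussian matrix independent of $u$, and $(z,u)$ is independent of
\[
\mathcal F=\big(b_*,(\rmA_b)_b,(v_b,\rmX_b)_{b\neq b_*},\rmG,\rmG',\text{the learner's coins}\big).
\]
The vector $\rmA\hat\theta_{b_*}$ is a function of $\mathcal F$ and $\rmG z/\sqrt N+u$. Given these, $z$ is Gaussian with covariance $(\rmI+\rmM)^{-1}\succeq\rmI-\rmM$, where $\rmM=\rmG^\top\rmG/(N\sigma^2)$. By Anderson's inequality, a ball of given radius has the largest Gaussian measure when it is centered at the mean. So, for an independent $w\sim\cN(0,\rmI_N)$,
\[
\Pr[\text{accept}]\le\Pr\big[\|w\|_2^2-w^\top\rmM w\le N/2\big].
\]
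We have $\|w\|_2^2/N\to1$ in probability and $\E\,w^\top\rmM w=m=o(N)$. Thus the test accepts with probability $o(1)$.

\paragraph{The planted case.} Let $v$ be the spike, and set $v_{b_*}=v$ and $\theta^*=(v_1,\dots,v_B)$. We make three replacements. Each changes the joint law of $(b_*,z,(\rmA_b)_b,\theta^*,\rmX,y)$ by $o(1)$ in total variation. Given $v$, the pair $(\rmG',u)$ is independent of $z$, of the variables in step 1, of $\rmG$, and of the matrices $\rmX_b$ with $b\ne b_*$. For the first two replacements it is therefore enough to compare laws of $(\rmG',u)$ given $v$.

\emph{First replacement.} In a planted sample, the first coordinate has variance $1-\frac{\vartheta}{q+1}$ and covariance $\frac{\vartheta}{q+1}v$ with the other coordinates. By Gaussian conditioning, given $z'$ the rows of $\rmA'$ are independent with laws $\cN(\gamma z'_jv,\rmI-\gamma vv^\top)$. Hence, given $(u,z')$ with $\tau<1$,
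\[
h\sim\cN\Big(\frac{\|u\|_2}{q\sigma^2}v,\ \rmI-\tau^2\gamma vv^\top\Big).
\]
We have $\E\|u\|_2^2/\sigma^4=m$ and $\|z'\|_2^2/N\to1$ in probability. So~\eqref{eq:m} gives $\tau\to0$ in probability. The covariance of $h$ differs from $\rmI$ in one direction only, where the variance lies in $[1-\tau^2,1]$. At a cost of $o(1)$, we may therefore take $h\sim\cN(\|u\|_2v/(q\sigma^2),\rmI)$ for every value of $(u,z')$. Then
\begin{equation}\label{eq:reverse}
\rmG'=\frac{uv^\top}{q\sigma^2}+\text{a standard Gaussian matrix independent of }u .
\end{equation}

\emph{Second replacement.} We replace~\eqref{eq:reverse} by the model in which $\rmG'$ is standard Gaussian and
\begin{equation}\label{eq:forward}
u=\rmG'v/q+\xi,\qquad \xi\sim\cN(0,\sigma^2\rmI_n)\text{ independent of }\rmG' .
\end{equation}
In both models the $n$ pairs $(g'_j,u_j)$ are independent, where $g'_j$ is row $j$ of $\rmG'$. In both, the component of $g'_j$ orthogonal to $v$ is standard Gaussian and independent of the rest. Put $c=1/(\sigma\sqrt q)$. The pair $(\langle g'_j,v\rangle/\sqrt q,\ u_j/\sigma)$ is centered Gaussian with covariance
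\[
\begin{pmatrix}1+c^2&c\\c&1\end{pmatrix}\text{ under~\eqref{eq:reverse}},\qquad
\begin{pmatrix}1&c\\c&1+c^2\end{pmatrix}\text{ under~\eqref{eq:forward}}.
\]
Both determinants equal $1$, so the Kullback--Leibler divergence per pair is $\frac12\big((1+c^2)^2-2c^2+1-2\big)=c^4/2$. The total is $nc^4/2=m/(2Bq^2)=o(1)$, and Pinsker's inequality applies.

\emph{Third replacement.} Under~\eqref{eq:forward},
\[
y=\rmX\theta^*+\xi+\rmG(z-\rmA v)/\sqrt N .
\]
The entries of $z-\rmA v$ have variance $(q+1)(1-\vartheta)=(q+1)q^{-3}$. Condition on everything except $\xi$. Deleting the last term shifts the mean of a Gaussian with covariance $\sigma^2\rmI$. The expected divergence is $m(q+1)q^{-3}/2=o(1)$, so we may delete that term.

\emph{Acceptance.} In the resulting experiment, the pairs $(\rmA_b,v_b)$ are independent and identically distributed. Given them, $(\rmX,y)$ is exactly a Gaussian sample from~\eqref{eq:model} with Hessian $\rmH$ and signal $\theta^*$. The index $b_*$ is independent of these pairs, of $(\rmX,y)$ and of $\hat\theta$.

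We check that the instance is admissible with probability $1-o(1)$. The signal has $Bq\le k$ nonzero entries. The rows of $\rmA_b$ have covariance at most $\rmI$, and $N\le p$, so $\|\rmA_b\|_2\le3\sqrt p$ except with probability $e^{-\Omega(p)}$. When this holds for all $b$,
\[
\lambda_{\max}(\rmH)/\lambda_{\min}(\rmH)\le9q^2p/N+1=O(q^{2+\beta}),
\]
which is at most $\kappa$ for large $q$. The entries of $\rmA_bv_b$ are independent centered Gaussians with variance $q-\vartheta q^2/(q+1)=(q+q^{-1})/(q+1)\le1$. So $\|v_b\|_{\rmH_b}^2=\|\rmA_bv_b\|_2^2/N+1/q\le2$ except with probability $e^{-\Omega(N)}$. When this holds for all $b$, we have $\|\theta^*\|_{\rmH}^2\le2\sigma^2$. A union bound over the polynomially many blocks completes the check.

Hence, with probability at least $2/3-o(1)$,
\[
\sum_{b=1}^B\frac1N\|\rmA_b(\hat\theta_b-v_b)\|_2^2\le\|\hat\theta-\theta^*\|_{\rmH}^2\le\frac B{100}.
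\]
On this event, at least nine tenths of the summands are at most $1/10$. Since $b_*$ is uniform and independent, $\|\rmA(\hat\theta_{b_*}-v)\|_2^2\le N/10$ with probability at least $0.6-o(1)$. Also, $\|\rmA v-z\|_2^2/N\to0$ in probability. So the test accepts with probability at least $0.6-o(1)$, and the same holds in the original experiment.

\paragraph{Amplification.} Take $\lceil\log q\rceil$ groups of $2N$ samples. To each group, apply an independent uniformly random signed permutation of the last $p$ coordinates. In the planted case the groups become independent planted instances. In the null case they remain independent null instances. Run the test on each group, and report ``planted'' if at least $30\%$ of the runs accept. By Hoeffding's inequality, this answer is correct with probability $1-o(1)$. The procedure runs in time $\mathrm{poly}(p)$ and uses $O(q^{2-2\beta}\log q)=o(\min\{p,q^{2-\beta}\})$ samples. This contradicts Conjecture~\ref{conj}. \qed

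\section{Technical Lemmas}

The first two lemmas are standard, and $c_0$ denotes an absolute constant. The Gaussian width of a set $V$ is $w(V)=\E\sup_{v\in V}\langle\zeta,v\rangle$, where $\zeta$ is a standard Gaussian vector.

\begin{lemma}[Bernstein's inequality for products {\cite[Chapter 2]{ver}}]\label{lem:bern}
Let $(a_j,b_j)$, $j\le n$, be independent copies of a pair of random variables with sub-Gaussian norms at most $K_a$ and $K_b$. For $1\le u\le n$, with probability at least $1-2e^{-u}$,
\[
\Big|\frac1n\sum_j(a_jb_j-\E a_jb_j)\Big|\le c_0K_aK_b\sqrt{u/n}.
\]
\end{lemma}

\begin{lemma}[Matrix deviation inequality~\cite{lmpv}]\label{lem:dev}
Let $\rmG$ have $n$ independent rows, each with identity second-moment matrix and sub-Gaussian norm at most $K$. For a bounded set $V$ and $u\ge1$, with probability at least $1-2e^{-u^2}$,
\[
\sup_{v\in V}\big|\|\rmG v\|_n-\|v\|_2\big|\le\frac{c_0K^2}{\sqrt n}\Big(w(V)+u\sup_{v\in V}\|v\|_2\Big).
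\]
\end{lemma}

\begin{lemma}[Design bounds for all masks]\label{lem:design}
Under the hypotheses of Lemma~\ref{lem:fit}, the following hold with probability at least $1-\delta/2$, for all $|Q|\le k$ and all $\Delta\in\R^d$:
\begin{enumerate}
\item[(i)] $\|\xi\|_n\le2\sigma$;
\item[(ii)] $\|\rmX\Delta\|_n\ge\frac12\|\Delta\|_{\rmH}-\lambda\|\Delta_{Q^c}\|_1$;
\item[(iii)] $|\langle\rmX\Delta,\xi\rangle_n|\le\frac12\|\xi\|_n\big(\eta\|\Delta\|_{\rmH}+\lambda\|\Delta_{Q^c}\|_1\big)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rmG$ have rows $(g_j,g_{0,j})$. Let $R\in\{\sqrt k,1/\lambda\}$, and note that $R\ge\sqrt k$ because $\eta\le1$. Define
\[
V_{Q,R}=\{(\rmH^{1/2}\Delta,\alpha):\ \|\Delta\|_{\rmH}\le1,\ \|\Delta_{Q^c}\|_1\le R,\ |\alpha|\le1\}\subseteq\R^{d+1}.
\]
Let $h_i$ be column $i$ of $\rmH^{1/2}$, so $\|h_i\|_2\le1$. Let $\rmP$ be the orthogonal projection onto the span of $\{h_i:i\in Q\}$. For $\Delta$ as in the definition and any $\zeta\in\R^d$,
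\[
\langle\zeta,\rmH^{1/2}\Delta\rangle
=\langle\rmP\zeta,\rmH^{1/2}\Delta\rangle+\sum_{i\notin Q}\Delta[i]\langle\zeta,(\rmI-\rmP)h_i\rangle
\le\|\rmP\zeta\|_2+R\max_i|\langle\zeta,(\rmI-\rmP)h_i\rangle| .
\]
Therefore $w(V_{Q,R})\le1+\sqrt k+R\sqrt{2\log(2d)}\le4R\sqrt\ell$. All points of $V_{Q,R}$ have norm at most $\sqrt2$.

Apply Lemma~\ref{lem:dev} with $u^2=4k\ell$ to each of the at most $2e^{k\ell}$ pairs $(Q,R)$. Outside an event of probability $4e^{-3k\ell}\le\delta/2$, all these pairs satisfy
\begin{equation}\label{eq:dev}
\sup_{v\in V_{Q,R}}\big|\|\rmG v\|_n-\|v\|_2\big|\le C_2R\sqrt{\ell/n}\le\frac{R\lambda}{20}.
\end{equation}

Taking $v=(0,1)$ gives $0.95\sigma\le\|\xi\|_n\le1.05\sigma$, which proves (i).

For (ii), scale so that $\|\Delta\|_{\rmH}=1$. If $\|\Delta_{Q^c}\|_1>1/\lambda$, the right side of (ii) is negative. Otherwise, \eqref{eq:dev} with $R=1/\lambda$ gives $\|\rmX\Delta\|_n\ge0.95$.

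For (iii), scale so that $\|\Delta\|_{\rmH}+\|\Delta_{Q^c}\|_1/\sqrt k=1$. The right side of (iii) is then $\frac12\eta\|\xi\|_n$. The vectors $v_\pm=(\rmH^{1/2}\Delta,\pm1)$ lie in $V_{Q,\sqrt k}$ and have the same norm. By polarization and~\eqref{eq:dev},
\[
|\langle\rmX\Delta,\xi\rangle_n|=\frac\sigma4\big|\|\rmG v_+\|_n^2-\|\rmG v_-\|_n^2\big|
\le\frac\sigma4\cdot\frac\eta{10}\cdot3\le\frac12\eta\|\xi\|_n .\qedhere
\]
\end{proof}

\end{document}
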